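# The Price of a Universal Solver for Linear Systems With Complex Symmetric Coefficient Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complex symmetric system $Ax=b$ can be solved by complex Krylov subspace methods, through equivalent real systems, or through the normal equations. We ask whether one algorithm can be nearly as fast as every other. Cost is the number of matrix-vector products in exact arithmetic. The benchmark $q_\varepsilon$ is the cost, for relative residual $\varepsilon$, of the best randomized solver that knows the system up to multiplicity and a real orthogonal change of basis. For normal matrices we give a parameter-free algorithm with cost at most $5q_\varepsilon+4$. If $AA^H-A^HA$ has rank $r$, a randomized version costs $O((r+1)(q_\varepsilon+1))$. For general complex symmetric matrices and $0<\varepsilon\le1/4$, we prove that the best possible guarantee in terms of $q_\varepsilon$ is $2^{\Theta(q_\varepsilon)}$. The lower bound holds for all adaptive randomized solvers. It already holds for $A=T+iD$, with $T$ real symmetric and $D$ a positive diagonal matrix having two distinct entries.

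**Key words.** complex symmetric matrices, minimal residual property, equivalent real systems, instance optimality, matrix-vector complexity

**AMS(MOS) subject classifications.** 65F10, 65Y20, 68Q17

## 1. Introduction

When a large linear system

$$Ax=b \tag{1.1}$$

is Hermitian and its matrix is available only through products $Av$, the choice of method is essentially settled. The minimal residual method needs no information about the spectrum. Nevertheless, a deterministic method designed for a particular unitarily invariant class of Hermitian matrices can save at most a constant factor in the number of products [19, 5, 15].

For complex symmetric matrices $A=A^T=T+iD$, with $T$ and $D$ real, there are many competing methods. Freund [10] introduced the quasi-minimal residual algorithm (QMR) for this class. He compared it with other Lanczos type methods, with conjugate gradients for the normal equations (CGNR), and with Krylov subspace methods for the real matrices

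$$A_\star=\begin{bmatrix}T&-D\\ D&T\end{bmatrix},\qquad A_{\star\star}=\begin{bmatrix}T&D\\ D&-T\end{bmatrix}. \tag{1.2}$$

His analysis and experiments favor the complex system. Later work added further competitors and made a case for real formulations [2, 6].

The source of this variety is the identity

$$A^Hv=\overline Av=\overline{A\overline v}. \tag{1.3}$$

A routine for $A$ also supplies $A^H$, so a solver may use any polynomial in the two, generally noncommuting, matrices $A$ and $\overline A$. Each standard method searches a small family of such polynomials. Nachtigal, Reddy, and Trefethen [14] showed that none of three leading non-Hermitian iterations dominates the other two. This leaves open whether some other method is always nearly the best.

Here we answer this question for the number of products in exact arithmetic. Let $q_\varepsilon$ be the cost of reaching relative residual $\varepsilon$ for the best randomized solver that knows (1.1) up to multiplicity and a real orthogonal change of basis. The answer depends on the commutator $A\overline A-\overline AA$.

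* For normal $A$, a single deterministic algorithm needs at most $5q_\varepsilon+4$ products. If the commutator has rank $r$, a randomized version needs at most $(2r+5)q_\varepsilon+6r+8$ (Theorem 3.2).
* For general $A=A^T$, an exhaustive search needs at most $2^{q_\varepsilon+2}$ products. For $0<\varepsilon\le1/4$, no solver has a subexponential guarantee (Theorem 5.1 and Corollary 5.2).

In the second result, the systems have condition number $O(q)$. Each can be solved, for every right-hand side, by a fixed polynomial scheme with $O(\log q)$ products. Yet a solver that is not told which scheme applies cannot reduce the residual by a factor of four with $q$ products. The matrices have the same algebraic form as the Helmholtz matrices in [10], namely real symmetric plus $i$ times a diagonal damping matrix, although our $T$ is not sparse. With constant damping and real $b$, QMR is optimal to within one product. Two damping values are enough for the exponential gap.

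The closest earlier results are worst-case bounds for randomized solvers. Dereziński, Epperly, and Meyer [7] showed that CGNR has optimal order on matrices of given condition number; see also Shamir [18]. Chen et al. [3] showed that polynomial approximation determines the complexity for normal matrices with spectrum in a given set, provided that products with $A^H$ are unavailable. These bounds build on the simulation argument of [4] and rest on the nonexistence of a good polynomial. In our examples a good polynomial exists and is cheap to apply, and the difficulty lies in finding it. On the algorithmic side, subspaces generated by a normal matrix and its adjoint were studied by Elsner and Ikramov [9] and Huhtanen [12]. Their bases have up to order $m^2$ vectors at degree $m$. We minimize the residual over such a space with $O(m)$ products.

Section 2 defines the benchmark and relates it to polynomial degree. Section 3 presents the algorithm. Section 4 proves a theorem on products of random orthogonal matrices, from which Section 5 derives the lower bound. Section 6 contains concluding remarks.

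Throughout, $A$ is nonsingular and complex symmetric, and $b\ne0$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The set $\Pi_k$ consists of the complex polynomials of degree at most $k$. A *Haar matrix* is a uniformly distributed real orthogonal matrix. The total variation distance between laws, with values in $[0,1]$, is denoted by $\operatorname{dist}$.

## 2. The intrinsic cost of a complex symmetric system

A *product* is one evaluation of $Av$. By (1.3), multiplication by $\overline A$ also costs one product, as does multiplication of a real vector by either matrix in (1.2). A *solver* receives $b$, requests products one after another, and returns a vector $x$. Each decision may be any measurable function of the earlier data and of random numbers. The solver *succeeds* if $\|b-Ax\|\le\varepsilon\|b\|$.

A *copy* of $(A,b)$ is a system

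$$A'=O(I_p\otimes A)O^T,\qquad b'=O(e_1\otimes b), \tag{2.1}$$

where $p\ge1$ and $O$ is real orthogonal. Copies have the same sets of eigenvalues and singular values, the same field of values, and the same pseudospectra.

We define $q_\varepsilon=q_\varepsilon(A,b)$ as the least $q$ for which some solver, using at most $q$ products, succeeds with probability at least $1/2$ on every copy. This solver may depend on $A$, $b$, and $\varepsilon$. Thus $q_\varepsilon$ is a lower bound for the complexity of every class that contains $(A,b)$ and is closed under taking copies.

Next, set

$$W_m=\operatorname{span}\{u(A,\overline A)b,\ u(A,\overline A)\overline b:\ u\text{ is a word of length at most }m\},$$

$$\rho_m=\min_{x\in W_m}\frac{\|b-Ax\|}{\|b\|},\qquad m_\varepsilon=\min\{m:\rho_m\le\varepsilon\}. \tag{2.2}$$

Each $W_m$ is closed under conjugation. Starting from zero, a Krylov subspace method for $A$, $A_\star$, $A_{\star\star}$, or the normal equations has its iterate in $W_m$ after $m$ products.

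To treat arbitrary solvers we use a standard fact, whose one-sided form is [7, Theorem 3.1]. A *request* to a real matrix $G$ asks for $Gv$ or $G^Tv$ with $v$ real. The *transcript* is the list of requests and replies.

**Lemma 2.1.** *Suppose that a deterministic procedure makes finitely many adaptive requests to independent Haar matrices. Given the transcript, the matrices remain independent. Each matrix $G$ is known on a subspace $E$, and its restriction to $E^\perp$ is a uniformly distributed isometry onto $(GE)^\perp$.*

*Proof.* The reply $y=G^Tv$ is equivalent to $Gy=v$, so both kinds of request specify $G$ on a subspace. Proceed by induction. In orthonormal bases chosen from the transcript, the next request reveals at most the first column or first row of one remaining Haar matrix. Given this column or row, the rest is again uniform. □

The following proposition adapts the simulation arguments of [4, 7, 18] and of [15] to the pair $A,\overline A$.

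**Proposition 2.2.** *Let $A$ have order $n$, and consider a solver using at most $q$ products.*

*(a) If $O$ in (2.1) is a Haar matrix and $0<t<1$, then*

$$\Pr\{\|b'-A'x\|<t\rho_q\|b\|\}\le\frac{(2q+2)n}{p(1-t^2)}. \tag{2.3}$$

*(b) If the solver is deterministic and succeeds on all copies with $p=1$, then $m_\varepsilon\le3q+2$.*

*Proof.* (a) Fix the solver's random numbers. Identify $\mathbf C^{pn}$ with the $n\times p$ matrices, so that $I_p\otimes A$ acts by left multiplication and $e_1\otimes b$ becomes $be_1^T$.

We simulate the run by requests to $O$, treating real and imaginary parts separately. First apply $O$ to $be_1^T$. For each product, apply $O^T$, multiply by $A$, and apply $O$. Finally, apply $O^T$ to $x$. At most $2q+2$ requests involve $O^T$.

Let $E$ be the subspace on which $O$ is currently known. By Lemma 2.1, any new direction in the reply to the $j$th such request can be generated by projecting $\Gamma_j$ onto $E^\perp$ and normalizing. Here $\Gamma_1,\dots,\Gamma_{2q+2}$ are independent real standard Gaussian $n\times p$ matrices.

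Let $R\subset\mathbf R^p$ be the span of all their rows, and let $f$ be the projection of $e_1$ onto $R^\perp$. The spaces

$$\mathcal L_j=\{ye_1^T+X:\ y\in W_j,\ Xf=0\}$$

contain all the Gaussian matrices, are closed under conjugation, and satisfy $A\mathcal L_j\subset\mathcal L_{j+1}$. By induction, $E\subset\mathcal L_j$ after $j$ products. Hence $O^Tx=ye_1^T+X\in\mathcal L_q$, and

$$(be_1^T-AO^Tx)f=\|f\|^2(b-Ay).$$

It follows that $\|b'-A'x\|\ge\|f\|\rho_q\|b\|$. The law of $R$ is rotation invariant and $\dim R\le(2q+2)n$, so $\mathbb E(1-\|f\|^2)\le(2q+2)n/p$. Markov's inequality gives (2.3).

(b) Suppose that $\rho_{3q+2}>\varepsilon$. Then $W_{j+1}\ne W_j$ for $j\le3q+1$, because otherwise $W_j$ would be $A$-invariant and would contain $A^{-1}b$.

Run the same simulation with $p=1$, constructing $O$ as it proceeds. Whenever $E\subset W_j$ and a request to $O^T$ needs a new direction, take a real unit vector in $W_{j+1}$ orthogonal to $W_j$. Answer requests to $O$ by any isometric extension. Each product raises $j$ by at most three, and the output raises it by at most two. After completing $O$ to an orthogonal matrix, we have $O^Tx\in W_{3q+2}$. The solver therefore fails on this copy. □

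**Corollary 2.3.**

*(a) We have $m_\varepsilon\le q_\varepsilon$.*

*(b) If $A=T+i\sigma I$ and $b$ is real, the minimal residual method succeeds after at most $q_\varepsilon+1$ products.*

*(c) One solver succeeds on every complex symmetric system after at most $2^{q_\varepsilon+2}$ products.*

*Proof.* If $\rho_q>\varepsilon$, choose $t<1$ with $t\rho_q>\varepsilon$ and let $p\to\infty$ in (2.3). This proves (a). In case (b), $W_m=\operatorname{span}\{b,Ab,\dots,A^mb\}$. For (c), multiply $A$ by nested real bases of $W_0,W_1,\dots$ until $\rho_m\le\varepsilon$, and note that $\dim W_m<2^{m+2}$. □

Part (b) is a version of the classical optimality theorem. For $\sigma>0$ it applies to QMR, by [10, Theorem 4.4]. We will also need a discrete form of Bernstein's classical bound.

**Lemma 2.4.** *Let $z=(\xi+\xi^{-1})/2$ with $0<|\xi|<1$, and let $k\ge1$. There are $t_0,\dots,t_k\in[-1,1]$ and positive weights $\mu_j$ with sum one such that*

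$$\sum_{j=0}^k\mu_j|P(t_j)|^2\ge|\xi|^{2k}|P(z)|^2\qquad\text{for all }P\in\Pi_k.$$

*Proof.* The function $g(\zeta)=\zeta^kP((\zeta+\zeta^{-1})/2)$ is a polynomial. Thus $|g(\xi)|^2$ is at most the mean of $|g|^2$ against the Poisson measure of $\xi$ on the unit circle. Push this measure forward to $[-1,1]$ by $\zeta\mapsto\operatorname{Re}\zeta$, and take its Gauss rule with $k+1$ nodes. The rule is exact for $|P|^2$. □

## 3. A minimal residual algorithm for commutators of low rank

### 3.1. Basic approach

We will minimize over a space containing $W_m$ without generating a basis. Let $C=A\overline A-\overline AA$ have rank $r$. Suppose that

$$C=S\Sigma S^H, \tag{3.1}$$

where $S$ has $r+2$ columns, the first two being $b$ and $\overline b$. The moments

$$M_{jl}=S^H\overline A^{\,j}A^lS=(A^jS)^H(A^lS) \tag{3.2}$$

require only the ordinary block Krylov sequence $S,AS,A^2S,\dots$. Moreover,

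$$A\overline A^{\,j}-\overline A^{\,j}A=\sum_{a=0}^{j-1}\overline A^{\,a}C\,\overline A^{\,j-1-a},$$

and therefore

$$A\bigl(\overline A^{\,j}A^lS\bigr)=\overline A^{\,j}A^{l+1}S+\sum_{a=0}^{j-1}\overline A^{\,a}S\,\Sigma M_{j-1-a,l}. \tag{3.3}$$

Thus words can be reordered using small matrices alone. Reordering of this kind is familiar from the theory of hyponormal operators [13]. The final evaluation below is in the spirit of Paterson and Stockmeyer [17].

**Algorithm 3.1.**

(1) *Start:*

* If $A$ is known to be normal, set $S=[\,b\ \ \overline b\,]$ and $\Sigma=0$.
* Otherwise, compute $Cg_1,Cg_2,\dots$ for independent standard Gaussian vectors until $Cg_{r+1}$ lies in the span of its predecessors. With $\Omega=[g_1\ \cdots\ g_r]$, set
$$S=[\,b\ \ \overline b\ \ C\Omega\,],\qquad\Sigma=\operatorname{diag}\bigl(0,0,(\Omega^HC\Omega)^{-1}\bigr).$$

(2) *For $m=0,1,\dots$ do:*

* Compute $A^{2m+1}S$, $A^{2m+2}S$, and the moments (3.2) with $j+l\le2m+2$.
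* From these moments, find vectors $\alpha_{jl}$ minimizing
$$\Bigl\|b-A\sum_{j+l\le m}\overline A^{\,j}A^lS\alpha_{jl}\Bigr\|. \tag{3.4}$$
* If the minimum is at most $\varepsilon\|b\|$, go to (3).

(3) *Finish:*

* Form $y_j=\sum_{l\le m-j}A^lS\alpha_{jl}$ from the stored vectors.
* Evaluate $x=\sum_{j=0}^m\overline A^{\,j}y_j$ by Horner's rule.

### 3.2. Properties

**Theorem 3.2.** *Let $\varepsilon\ge0$ and $r=\operatorname{rank}(A\overline A-\overline AA)$. In exact arithmetic, with probability one, Algorithm 3.1 succeeds after at most*

$$(2r+5)m_\varepsilon+6r+8\ \le\ (2r+5)q_\varepsilon+6r+8$$

*products. If $A$ is known to be normal, the algorithm is deterministic and uses at most $5m_\varepsilon+4\le5q_\varepsilon+4$ products.*

*Proof.* Write the Hermitian matrix $C$ as $V\Delta V^H$, where $V$ has $r$ orthonormal columns and $\Delta$ is nonsingular. Almost surely, $V^H[g_1\ \cdots\ g_r]$ is nonsingular. Step (1) then finds the correct rank with $4(r+1)$ products. Also $C=(C\Omega)(\Omega^HC\Omega)^{-1}(C\Omega)^H$, which is (3.1).

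By (3.3) and induction, every word $u$ of length at most $d$ satisfies

$$u(A,\overline A)S=\sum_{j+l\le d}\overline A^{\,j}A^lS\,U_{jl}. \tag{3.5}$$

The matrices $U_{jl}$ are computable from $\Sigma$ and the moments of total degree at most $d$. Multiplying (3.5) by $S^H$ shows that the same data determine $S^Hu(A,\overline A)S$.

The square of (3.4) is a quadratic function of the $\alpha_{jl}$, and its coefficients are entries of such matrices with $d\le2m+2$. Hence the minimization needs no further products.

By (3.5), the trial space in (3.4) contains $W_m$, so the loop ends at some $m\le m_\varepsilon$. Steps (2) and (3) use $(2m+2)(r+2)$ and $m$ products, respectively. Adding the counts and applying Corollary 2.3(a) completes the proof. □

For normal matrices, then, a method that succeeds with $k$ products on the complex system, on either real system (1.2), or on the normal equations, by a Krylov iteration started from zero, is matched with at most $5k+4$ products. Against deterministic solvers, multiplicities can be dropped from the benchmark: Proposition 2.2(b) gives the bound $15q+14$.

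The gain over all these standard approaches can be arbitrarily large, even under the half-plane condition on the spectrum discussed in [10].

*Example 3.3.* Given $k$, let $\kappa=16k^2$. Transplant Lemma 2.4 to the interval $[1,\kappa]$ and the point $0$, so that $|\xi|=(4k-1)/(4k+1)$. Set

$$b_j=\sqrt{\mu_j},\qquad A=\operatorname{diag}(t_je^{i\phi_j}),\qquad\sin\phi_j=t_j^{-3}.$$

The spectrum lies in the upper half-plane, and $A\overline AD=I$. Thus $A^{-1}b\in W_2$, and Algorithm 3.1 with $\varepsilon=0$ finds the exact solution with at most 14 products.

Now consider $k$ products of a Krylov iteration started from zero for $A$, $A_\star$, or $A_{\star\star}$, or of CGNR. The residual is described by some $P\in\Pi_k$ with $P(0)=1$, evaluated at points of modulus $t_j$ that carry total weight $\mu_j$. Let $\widehat P$ be obtained by replacing the zeros of $P$ by their moduli, with $\widehat P(0)=1$. Since $|P(\lambda)|\ge|\widehat P(|\lambda|)|$, the relative residual is at least $|\xi|^k\ge1/2$ in all four cases.

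## 4. Hiding a relation among random orthogonal matrices

Let $\ell=\lceil4\log_2N\rceil$ and $k=6\ell$. Consider $N\times N$ orthogonal matrices $G_j^a$, for $1\le j\le k$ and $a\in\{0,1\}$, and set

$$G_w=G_k^{w_k}\cdots G_1^{w_1},\qquad w\in\{0,1\}^k.$$

Fix an orthogonal matrix $U$ and a number $\delta>0$. Under the law $\mathbb P_0$, the $G_j^a$ are independent Haar matrices. The law $\mathbb P_1$ is obtained by choosing $w$ uniformly and conditioning $\mathbb P_0$ on

$$\|G_w-U\|\le\delta. \tag{4.1}$$

**Theorem 4.1.** *There is an absolute constant $N_0$ with the following property. Let $N\ge N_0$, and let $d$ be an integer with $1\le d\le N^{1/8}$. If a deterministic adaptive procedure makes at most $d$ requests to each $G_j^a$, then the laws of its transcript under $\mathbb P_0$ and $\mathbb P_1$ have distance at most $1/100$. This holds for all $U$ and $\delta$, and the procedure may depend on both.*

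We work under $\mathbb P_0$ and denote the transcript by $\tau$. By adding requests, we may assume that each $G_j^a$ is known on a subspace of dimension exactly $d$, with orthogonal projector $Q_j^a$. Its *known part* is the partial isometry $K_j^a=G_j^aQ_j^a$. By Lemma 2.1,

$$K_j^a=\mathbb E[G_j^a\mid\tau]. \tag{4.2}$$

We first show that products of known parts are small for most $w$. We then show that this makes the corresponding full products almost uniform.

### 4.1. The known part of a typical product

The next lemma uses an elementary form of the expansion property of random unitary matrices (cf. [11]).

**Lemma 4.2.** *Fix $\ell$ consecutive indices $j$. For $v\in\{0,1\}^\ell$, let $K_v$ be the corresponding product of known parts. Then*

$$\mathbb E\Bigl[2^{-\ell}\sum_v\|K_v\|_F^2\Bigr]\le6d^2/N.$$

*Proof.* Let $G_v$ be the corresponding product of full matrices. The $G_v$ are pairwise independent Haar matrices. To see this for two different strings, choose an index where they differ and condition on the matrices at all other indices.

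Consider the linear maps

$$\Phi(X)=2^{-\ell}\sum_vG_vXG_v^T,\qquad\Phi_0(X)=\frac{\operatorname{tr}X}{N}I$$

on matrices with the Frobenius inner product. Each map $X\mapsto G_vXG_v^T$ has mean $\Phi_0$ and squared Frobenius norm $N^2$. Pairwise independence gives

$$\mathbb E\|\Phi-\Phi_0\|_F^2\le2^{-\ell}N^2\le N^{-2}.$$

Let $Q$ project onto the sum of the two known subspaces at the first index. Let $P$ project onto the sum of the ranges of the two known parts at the last index. Both projectors are functions of $\tau$ and have rank at most $2d$. By (4.2) and conditional independence,

$$K_v=PK_vQ=\mathbb E[PG_vQ\mid\tau].$$

Jensen's inequality now bounds the required expectation by

$$\mathbb E\operatorname{tr}(P\Phi(Q))\le\frac{4d^2}N+2d\,\mathbb E\|\Phi-\Phi_0\|_F\le\frac{6d^2}N.\qquad\square$$

### 4.2. Products of partly known matrices

We need two Gaussian estimates. The first is

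$$\operatorname{dist}\bigl(\mathcal N(a,V),\mathcal N(0,I)\bigr)\le\|a\|+2\|V-I\|_F. \tag{4.3}$$

This is trivial if $\|V-I\|_F\ge1/2$. Otherwise the relative entropy is at most $(\|a\|^2+\|V-I\|_F^2)/2$, and Pinsker's inequality applies.

For the second, let $N\ge8d$ and $\nu=N-3d-1\ge N/2$. Let $\Xi$ be a $d\times d$ corner of a Haar matrix of order $N-d$, and let $\Gamma$ be a standard Gaussian $d\times d$ matrix. Then

$$\operatorname{dist}(\Xi,\Gamma/\sqrt\nu)\le3d^4/\nu. \tag{4.4}$$

Indeed, the density of $\Xi$ is proportional to the function $f(X)=\det(I-X^TX)^{\nu/2}$ on $\|X\|<1$, extended by zero [8, Chapter 7]. With $g(X)=\exp(-\nu\|X\|_F^2/2)$, we have

$$1-\nu\|X\|_F^4\le f(X)/g(X)\le1.$$

The left inequality follows from $\log(1-t)\ge-t-t^2$ when $\|X\|_F^2\le1/2$, and it is trivial otherwise. The distance is therefore at most $1-\int f/\int g\le(d^4+2d^2)/\nu$.

**Lemma 4.3.** *Let $N\ge8d$ and $1\le\ell<m$. Let $K_1,\dots,K_m$ be fixed real $N\times N$ partial isometries of rank $d$, and put $Q_j=K_j^TK_j$. Let the $R_j$ be independent and uniform among orthogonal matrices with $R_jQ_j=K_j$. Set*

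$$\alpha=\|K_\ell\cdots K_1\|_F,\qquad\beta=\|K_m\cdots K_{\ell+1}\|_F.$$

*Then the distance of $R_m\cdots R_1$ from a Haar matrix is at most*

$$20md^4/N+4m\sqrt d\,\alpha^2+6\sqrt N\,\beta. \tag{4.5}$$

*Proof.* A *frame* is an $N\times d$ matrix with orthonormal columns. Start with any frame $X_0$, and set

$$X_j=R_jX_{j-1},\qquad P_j=K_jK_j^T,\qquad Y_j=P_jX_j=K_jX_{j-1}.$$

The polar decomposition of $(I-Q_j)X_{j-1}$ gives

$$X_j=Y_j+\Theta_j(I-Y_j^TY_j)^{1/2}, \tag{4.6}$$

where $\Theta_j$ is a uniform frame in the range of $I-P_j$, independent of the past. In particular, $(Y_j)$ is a Markov chain.

We first bound its size. By (4.6), in the positive semidefinite order,

$$\mathbb EX_jX_j^T\preceq K_j(\mathbb EX_{j-1}X_{j-1}^T)K_j^T+\frac d{N-d}(I-P_j).$$

Since $X_0X_0^T\preceq I$, induction yields

$$\mathbb EX_jX_j^T\preceq(K_j\cdots K_1)(K_j\cdots K_1)^T+\frac d{N-d}I.$$

Multiplying by $P_j$ and taking traces, we obtain

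$$\mathbb E\|Y_j\|_F^2\le\alpha^2+2d^2/N,\qquad j\ge\ell. \tag{4.7}$$

Next, we compare $(Y_j)$ with the chain

$$Z_\ell=Y_\ell,\qquad Z_{j+1}=K_{j+1}\bigl(Z_j+(I-P_j)\Gamma_j/\sqrt\nu\bigr),$$

where the $\Gamma_j$ are independent standard Gaussian $N\times d$ matrices. Choose a frame $V$ in the range of $I-P_j$ whose span contains the row space of $K_{j+1}(I-P_j)$. From a common state $Y$, the two chains move to

$$K_{j+1}Y+K_{j+1}V\,\Xi(I-Y^TY)^{1/2}\qquad\text{and}\qquad K_{j+1}Y+K_{j+1}V\,\Gamma/\sqrt\nu.$$

Here $\Xi=V^T\Theta_j$ and $\Gamma=V^T\Gamma_j$ are as in (4.4). By (4.3) and (4.4), the transition laws have distance at most $3d^4/\nu+2\sqrt d\,\|Y\|_F^2$. Coupling the chains step by step and using (4.7) gives

$$\operatorname{dist}(Y_m,Z_m)\le m\bigl(10d^4/N+2\sqrt d\,\alpha^2\bigr). \tag{4.8}$$

The Gaussian chain can be solved explicitly. Put $L_j=K_j\cdots K_{\ell+1}P_\ell$. By induction, given $Z_\ell=Y$, the matrix $Z_j$ is Gaussian with mean $L_jY$ and independent columns of covariance $(P_j-L_jL_j^T)/\nu$.

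Let $Z$ have independent centered Gaussian columns of covariance $P_m/\nu$. We have $\|Y\|\le1$, $\|L_m\|\le1$, and $\|L_m\|_F\le\beta$. Applying (4.3) in the range of $P_m$ gives

$$\operatorname{dist}(Z_m,Z)\le\sqrt\nu\,\beta+2\sqrt d\,\beta\le3\sqrt N\,\beta. \tag{4.9}$$

The law of $Z$ does not depend on $X_0$. By (4.8) and (4.9), the laws of $Y_m$ for any two initial frames are within the distance (4.5). By (4.6), so are the laws of $X_m$. A uniform initial frame produces a uniform $X_m$. Hence, for every fixed $X_0$, the frame $X_m$ is within the distance (4.5) of uniform.

Finally, choose $X_0$ to span the range of $Q_1$. The law of $R_m\cdots R_1$ and the Haar law are both invariant under right multiplication by orthogonal matrices fixing $X_0$. They therefore have the same conditional law given the image of $X_0$, and the bound for frames is also a bound for matrices. □

### 4.3. Proof of Theorem 4.1

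We bound the likelihood ratio of a typical transcript from below, as in Patarin's method [16]. Splitting the product into halves follows the comparison of separation and total variation distance in [1].

Let $h$ be the indicator of $\{X:\|X-U\|\le\delta\}$, normalized to have Haar integral one. The density of $\mathbb P_1$ with respect to $\mathbb P_0$ is $2^{-k}\sum_wh(G_w)$.

Divide the indices into six segments of length $\ell$. Call $(\tau,w)$ *good* if the product of known parts on each segment has squared Frobenius norm at most $N^{-5/8}$. For an independent uniform $w$, Lemma 4.2 and Markov's inequality bound the probability of a bad pair by $36d^2N^{-3/8}\le36N^{-1/8}$.

For a good pair, write $G_w=G''G'$, where each factor covers three segments. Given $\tau$, the factors are independent. Lemma 4.3 applies to each with $m=3\ell$, $\alpha^2\le N^{-5/8}$, and $\beta\le N^{-5/8}$. Each is therefore within distance

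$$\theta=72\ell N^{-1/2}+6N^{-1/8}$$

of the Haar law $dX$. Their laws dominate measures $f(X)\,dX$ and $g(Y)\,dY$, where $0\le f,g\le1$ and $\int f,\int g\ge1-\theta$. Since $fg\ge f+g-1$, Haar invariance gives

$$\mathbb E[h(G_w)\mid\tau]\ge\iint h(YX)\bigl(f(X)+g(Y)-1\bigr)\,dX\,dY\ge1-2\theta.$$

For bad pairs we use $h\ge0$. Consequently, every event $\mathcal E$ determined by $\tau$ satisfies

$$\mathbb P_1(\mathcal E)\ge\mathbb P_0(\mathcal E)-36N^{-1/8}-2\theta.$$

The error tends to zero as $N\to\infty$, uniformly in $U$, $\delta$, and the procedure. □

## 5. Constant versus variable damping

By Corollary 2.3(b), constant damping and a real right-hand side admit an essentially optimal method. We now allow two damping values.

**Theorem 5.1.** *There is an absolute constant $c_0$ with the following property. Let $q\ge2$ be an integer, $0<\sigma\le1$, and $0<\gamma<1$. There are finitely many polynomials $\Psi_w$ in two noncommuting variables, and a random system $Ax=b$ of order at most $c_0q^8\log q$, such that the following hold.*

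*(a) The matrix is $A=T+iD$, where $T$ is real symmetric, $\|T\|\le2$, and $D$ is a fixed diagonal matrix with diagonal entries $\sigma$ and $2\sigma$. Its condition number is at most $4/\sigma$, and $b$ is a real unit vector.*

*(b) Each $\Psi_w(A,\overline A)$ can be applied to a vector with at most $c_0\log q$ products, at most $c_0$ work vectors, and no inner products. For every realization of $A$, some $w$ satisfies*

$$\|I-A\Psi_w(A,\overline A)\|\le\gamma. \tag{5.1}$$

*(c) For every solver using at most $q$ products, with probability at least $49/50$,*

$$\|b-Ax\|>\tfrac12e^{-\sigma(q+1)}. \tag{5.2}$$

For even $q$, the standard condition number bound guarantees CGNR a residual of at most $2e^{-\sigma q/4}$. Thus (5.2) says that no solver improves on this bound by much more than a factor of four in the exponent, despite (5.1).

The idea is to attach to a hard shifted symmetric system a chain of orthogonal matrices. One path through the chain approximately diagonalizes the system.

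### 5.1. Construction

Set

$$\rho=e^{-\sigma(q+1)},\qquad\eta=\gamma\sigma\rho/32,\qquad\delta=\gamma\sigma^2/32.$$

Apply Lemma 2.4 with degree $q+1$ and $z=-i\sigma$, for which $|\xi|=e^{-\operatorname{arsinh}\sigma}\ge e^{-\sigma}$. The system of order $q+2$ given by

$$A_0=\operatorname{diag}(t_j)+i\sigma I,\qquad b_0=(\sqrt{\mu_j})$$

satisfies

$$\rho_q(A_0,b_0)\ge\rho. \tag{5.3}$$

Indeed, its residuals over $W_q$ have the form $P(\operatorname{diag}(t_j))b_0$, with $P\in\Pi_{q+1}$ and $P(-i\sigma)=1$.

Let $N=p(q+2)$ be the least multiple of $q+2$ with $N\ge\max\{N_0,(4q)^8\}$. Take a Haar matrix $O$ of order $N$, and put

$$\Lambda=I_p\otimes\operatorname{diag}(t_j),\quad F=O\Lambda O^T,\quad\widehat b=O(e_1\otimes b_0),\quad M=\sigma^2(\Lambda^2+\sigma^2I)^{-1}.$$

Given $O$, draw the matrices $G_j^a$ from $\mathbb P_1$ with $U=O^T$. Their number is $2k=O(\log q)$.

Define a real matrix $B$ acting on block vectors $(x_0,\dots,x_k)$, with $x_j\in\mathbf C^N$. It has the following $2k+2$ block rows, each carrying one of six labels.

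| Block row | Label |
|---|---|
| $x_j+G_j^ax_{j-1}$, for $1\le j\le k$ and $a\in\{0,1\}$ | $s(j,a)=1+a+2(j\bmod2)$ |
| $x_0$ | $5$ |
| $M^{1/2}x_k$ | $6$ |

Let $B_s$ consist of the rows with label $s$. Distinct block rows with the same label involve disjoint blocks $x_j$. Hence $\|B\|^2\le\sum_s\|B_s\|^2\le10$.

Let $\Delta$ be diagonal, with entry $s/6$ on the rows labeled $s$. We define

$$T=\begin{bmatrix}F\oplus0&\eta B^T\\ \eta B&\Delta\end{bmatrix},\qquad D=\begin{bmatrix}\sigma I&0\\0&2\sigma I\end{bmatrix},\qquad b=(\widehat b,0,\dots,0), \tag{5.4}$$

where $F$ acts on $x_0$. The order is $(3k+3)N=O(q^8\log q)$.

Let $\widetilde A$ be the block diagonal matrix obtained from $A=T+iD$ by deleting the two blocks containing $\eta$. Since $D\succeq\sigma I$,

$$\|A-\widetilde A\|\le4\eta,\qquad\|A^{-1}\|,\ \|\widetilde A^{-1}\|\le1/\sigma. \tag{5.5}$$

Also $\|T\|\le1+4\eta\le2$ and $\|A\|\le4$. This proves part (a).

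### 5.2. The fast scheme

Polynomials in $T$ and $D$ are polynomials in $A$ and $\overline A$, and multiplication by $T$ or $D$ costs at most two products.

The matrix $E=D/\sigma-I$ projects onto the second part of (5.4), so $ETE=0\oplus\Delta$. Let $\varphi_s\in\Pi_6$ equal one at $s/6$ and vanish at the other points of $\{0,1/6,\dots,1\}$. Then $E_s=\varphi_s(ETE)$ projects onto the coordinates labeled $s$, and

$$L_s:=\eta^{-2}(I-E)TE_sT(I-E)=B_s^TB_s\oplus0.$$

In particular, $L_5$ projects onto block $0$, and $L_6$ acts as $M$ on block $k$.

For given $w$, put $J_j=L_{s(j,w_j)}-I$. If a vector is supported in block $j-1$ and has value $y$ there, $J_j$ maps it to the vector with value $G_j^{w_j}y$ in block $j$. Similarly, $J_j$ maps $y$ in block $j$ to $(G_j^{w_j})^Ty$ in block $j-1$. Therefore

$$H_w=J_1\cdots J_k\,L_6\,J_k\cdots J_1\,L_5$$

equals $G_w^TMG_w$ on block $0$ and vanishes elsewhere. Define

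$$\Psi_w=\sigma^{-2}(L_5T-i\sigma I)H_w+\frac{I-E-L_5}{i\sigma}+\sum_{s=1}^6\frac{E_s}{s/6+2i\sigma}. \tag{5.6}$$

As a polynomial, (5.6) depends only on $w$, $\sigma$, and $\eta$. Applying it as written takes $O(k)$ products, a bounded number of work vectors, and no inner products.

The matrix $\Psi_w$ agrees with $\widetilde A^{-1}$ except on block $0$. There it equals $\sigma^{-2}(F-i\sigma I)G_w^TMG_w$, whereas

$$(F+i\sigma I)^{-1}=\sigma^{-2}(F-i\sigma I)OMO^T.$$

For the string $w$ in (4.1), it follows that $\|\Psi_w-\widetilde A^{-1}\|\le4\delta/\sigma^2$. By (5.5),

$$\|I-A\Psi_w\|\le\|(\widetilde A-A)\widetilde A^{-1}\|+\|A\|\,\|\widetilde A^{-1}-\Psi_w\|\le\frac{4\eta}\sigma+\frac{16\delta}{\sigma^2}\le\gamma.$$

This proves part (b).

### 5.3. The lower bound

Fix the solver's random numbers, and let $x_0$ be block $0$ of its output. Consider the event

$$\mathcal E=\bigl\{\|\widehat b-(F+i\sigma I)x_0\|<3\rho/4\bigr\}.$$

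If (5.2) fails, then $\|x\|\le2/\sigma$ by (5.5), and

$$\|b-\widetilde Ax\|\le\rho/2+8\eta/\sigma<3\rho/4.$$

So failure of (5.2) implies $\mathcal E$.

First suppose that the $G_j^a$ are drawn from $\mathbb P_0$, independently of $O$, and condition on them. A product with $A$ can be simulated by one product with $F+i\sigma I$, because no other block of $A$ depends on $O$. We obtain a solver for the random copy $(F+i\sigma I,\widehat b)$ of $(A_0,b_0)$. Proposition 2.2(a) and (5.3) give

$$\mathbb P_0(\mathcal E)\le\frac{16}7\cdot\frac{(2q+2)(q+2)^2}{N}<\frac1{100}.$$

Now condition on $O$ instead. A product with $A$ can be simulated by four real requests to each $G_j^a$, and $\mathcal E$ is determined by the resulting transcript. Theorem 4.1 applies with $d=4q$ and $U=O^T$. Averaging over $O$ yields $\mathbb P_1(\mathcal E)\le1/50$. This proves part (c) and completes the proof of Theorem 5.1. □

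We say that a solver *guarantees* a bound if, on every complex symmetric system, it stops and succeeds within that many products with probability at least $1/2$.

**Corollary 5.2.** *Fix $0<\varepsilon\le1/4$, and let $f$ and $g$ be nondecreasing.*

*(a) If a solver guarantees $f(q_\varepsilon)$, then $f(m)\ge2^{cm}$ for all large $m$, where $c>0$ is absolute. The bound $f(m)=2^{m+2}$ is attainable.*

*(b) If a solver guarantees $g(r)(q_\varepsilon+1)$, where $r=\operatorname{rank}(A\overline A-\overline AA)$, then $g(r)\ge r^{1/9}$ for all large $r$. The bound $g(r)=6r+8$ is attainable.*

*Proof.* The upper bounds follow from Corollary 2.3(c) and Theorem 3.2.

For the lower bounds, stop the solver after $q$ products and apply Theorem 5.1 with $\gamma=\varepsilon$ and $\sigma=1/(2q+2)$. The right side of (5.2) exceeds $1/4$. Hence there is a realization on which the solver succeeds within $q$ products with probability at most $1/50$.

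Inequality (5.1) passes to every copy, so this realization has $q_\varepsilon\le c_0\log q$. Its commutator has rank at most $c_0q^8\log q$. For (a), take $q=\lfloor e^{m/c_0}\rfloor$ to obtain $f(m)>q$. For (b), take the largest $q$ with $c_0q^8\log q\le r$ to obtain $g(r)>q/(c_0\log q+1)$. □

## 6. Concluding remarks

Measured in matrix-vector products, the choice between complex and real formulations can be avoided when $\operatorname{Re}A$ and $\operatorname{Im}A$ commute. Algorithm 3.1 then matches every solver, in the sense of Section 2, up to a constant factor. The same holds when the commutator has bounded rank. For general complex symmetric matrices no such method exists, even with unlimited storage, unlimited arithmetic between products, and randomization. By (1.3), this negative result also applies to general non-Hermitian solvers that multiply by both $A$ and $A^H$.

All results assume exact arithmetic, and we report no numerical experiments. Algorithm 3.1 stores its Krylov vectors and works with monomial moments, and we make no claim about its numerical stability. The constants and exponents in Corollary 5.2 are not sharp. Finally, the matrices (5.4) are not discretizations of a differential equation. Whether a comparable gap occurs for discrete Helmholtz operators remains open.
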